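# Delayed Attacks Restore the Curse of Dimensionality in Convex Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much protection a bandit learner can draw from the clean rounds that precede a delayed attack. In finite-armed and linear bandits, elimination turns $t^A$ clean rounds into a post-attack loss of order $1/\sqrt{t^A}$ per round, with near-optimal clean regret. We show that this fails in convex bandits from dimension two onward. We determine the optimal trade-off between the horizon $T$, the clean regret $R$, the start time $t^A$ and the post-attack loss. It has four polynomial regimes. For early attacks the optimal loss is $(t^A)^{-2/(d+3)}$, although clean learning takes only $\mathrm{poly}(d)$ samples. One attack proves the lower bound for all learners, and one learner matches it for all start times and all attacks. In high dimension there is a threshold at $t^A\approx(T/R)^2$. Before it, every learner can be driven to a worst arm; after it, a learner can be immune. For arbitrary finite model classes, we characterize the value of a clean prefix by a min-max coefficient, up to a logarithm of the class size.

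## 1 Introduction

An attacker who corrupts feedback from the first round can control any no-regret bandit learner (Jun et al., 2018; Liu and Shroff, 2019). The *delayed attack model* of Anonymous (n.d.) asks what changes when the first $t^A$ rounds are clean. For a fixed attack on UCB and $\epsilon$-greedy, that paper gives a threshold on $t^A$ beyond which the attack fails. It also observes that elimination algorithms resist late attacks, because a discarded arm is never played again.

This observation suggests a general principle. A learner that receives an alarm when the attack begins can freeze its best guess, and so keep what it has learned. In finite-armed and linear bandits no alarm is needed. The active sets of phased elimination are nested, and after $t^A$ rounds they contain only arms with gap $\tilde O(1/\sqrt{t^A})$ (Liu et al., 2024). Can a low-regret learner always keep what it learned before the attack?

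It cannot, and the failure is exponential for convex losses. To keep improving, a learner must later play arms that it never tried while the feedback was clean. It therefore has to certify all such arms in advance. For a convex function this means locating the boundary of a sublevel set, which is much harder than finding one point inside it.

### 1.1 Original Contributions

- We define an explicit rate $\Phi_R(t^A)$ in Eq. (2). We prove that every convex bandit learner with clean regret $R$ can be made to lose $\Phi_{64R}(t^A)/4$ per round (Theorem 4.3). The attacker needs neither the learner's code nor its history.
- We give a learner with clean regret $\Lambda R$ that loses $O(\Phi_R(t^A/\Lambda))+\Lambda R/T$ in each round of any attack, where $\Lambda=\mathrm{poly}(d,\log T)$ (Theorem 4.7). It does not know $t^A$, and the attacker's budget is unlimited. The two bounds match up to rescaling $R$ and $t^A$ by $\mathrm{poly}(d,\log T)$.
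- For every finite model class, we show that elimination is an optimal defense, up to a logarithmic factor in $t^A$ (Theorem 4.8).
- For $d\gtrsim\log T$, we locate the successfulness threshold, over all learners and all attacks, at $(T/R)^2$. Noisy gradients do not remove it (Section 5).

**Related Works.** The closest work is Anonymous (n.d.), which treats finitely many arms and specific learners. Optimal attacks that start at the first round are studied by Zuo (2024), and attacks on warm-start data by Zeng et al. (2026). Rangi et al. (2022) withstand unlimited corruption through verified rewards, so their learner knows which samples are clean. Wang et al. (2024) study attacks that evade a homogeneity test.

Without attacks, convex bandits have regret $\mathrm{poly}(d)\sqrt T$ up to logarithms (Agarwal et al., 2013; Fokkema et al., 2024). Recent lower bounds concern the degree of that polynomial (Rajaraman and Han, 2026). We know of no earlier bounds for delayed attacks on convex bandits.

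We borrow several tools. Attacking by simulating another instance goes back to Jun et al. (2018) and Liu and Shroff (2019). Adapting through nested confidence sets follows Lepski (1990). The polytope in Lemma 4.5 is that of Dudley (1974) and Bronshtein and Ivanov (1975). The same geometry gives the exponent $2/(d+3)$ in convex set estimation (Guntuboyina, 2012). Our rounding step adapts barycentric spanners (Awerbuch and Kleinberg, 2008), padded with short coordinate vectors as in Liu et al. (2024). Shrinking toward an interior point appears in Flaxman et al. (2005). The coefficient in Section 4.3 is modeled on the constrained decision-estimation coefficient of Foster et al. (2023).

## 2 Preliminaries

The arms are the points of the Euclidean unit ball $B\subset\mathbb R^d$. We use losses in place of rewards. Let $\mathcal F_d$ be the class of convex 1-Lipschitz functions $f:B\to[0,1]$. The horizon $T\ge3$ is known. In round $t$, a possibly randomized learner plays $x_t\in B$ and observes $f(x_t)+\eta_t$, where the $\eta_t$ are independent standard Gaussians. The gap of an arm is $\Delta(x)=f(x)-\min_B f$, and the regret is $\mathrm{Reg}(T)=\sum_{t\le T}\Delta(x_t)$.

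For the analysis only, we extend $f$ to $\mathbb R^d$ by $x\mapsto\min_{y\in B}\{f(y)+|x-y|\}$. The extension is convex and 1-Lipschitz. Given a confidence level $\delta\in(0,1)$, the notation $\tilde O(\cdot)$ hides a factor $(2d\log(T/\delta))^{C}$ with $C$ universal. **It hides no factor exponential in $d$.**

### 2.1 Recap on Optimization from Noisy Values

We use one external result on convex bandits.

**Fact 2.1** (Fokkema et al., 2024, Theorem 1). *For every convex body $Q\subset\mathbb R^d$, every $m$ and every $\delta'\in(0,1)$, there is an algorithm that plays $m$ points of $Q$ and has the following property. For every convex $h:Q\to[0,1]$ observed with subgaussian noise, its regret is at most $d^{3.5}\sqrt m\,\mathrm{polylog}(m,d,1/\delta')$ with probability at least $1-\delta'$.*

By working in the affine hull, this applies to every nonempty compact convex set. We take $\delta'=\delta/(dT)^{C}$ for a large universal $C$. For accuracies $a\in[1/T,1]$ we obtain two routines.

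- $\mathrm{Min}(Q,h,a)$ takes $h=f-l$, where $l$ is a known affine function with $|l|\le4$ on $Q$. It runs Fact 2.1 on $(h+4)/9$ for $\tilde O(a^{-2})$ rounds and returns the average of the points played. The call is *correct* if the average of $h$ over those points is at most $\min_Qh+a$. By convexity, the returned point then obeys the same bound.
- $\mathrm{Est}(x,a)$ plays $x$ for $\tilde O(a^{-2})$ rounds and returns the sample mean. The call is *correct* if this mean is within $a$ of $f(x)$.

With clean feedback, each call is correct with conditional probability at least $1-\delta'$. With any feedback, each call has a fixed length and plays only in $Q$, or at $x$.

## 3 Delayed-Attack Framework

Rounds $t\le t^A$ are clean. For $t>t^A$ the learner observes $f(x_t)+\eta_t-c_t$. The attacker may choose $c_t$ knowing $f$, the learner, the history, $x_t$ and $\eta_t$. The learner is not told whether an attacker is present. As in Definition 3.1 of Anonymous (n.d.), success carries no budget constraint.

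### 3.1 Efficiency and Damage

A learner can protect itself by stopping early, but this costs regret when there is no attack. We therefore track two quantities.

**Definition 3.1** (Efficiency). A learner is *$(R,\delta)$-efficient* if, without attack, $\mathbb P(\mathrm{Reg}(T)>R)\le\delta$ for every $f\in\mathcal F_d$.

By Markov's inequality, a learner with expected regret at most $R$ is $(8R,1/8)$-efficient.

**Definition 3.2** (Damage). The *damage* of an attack is $\frac1T\sum_{t>t^A}\Delta(x_t)$.

Damage is a gap-weighted version of the profitability of Anonymous (n.d.), suited to a continuum of arms.

Throughout, $\sqrt T\le R\le T$, and we set
$$\gamma=R/T,\qquad n^*=(T/R)^2 .$$
For real $n\in[1,n^*]$, let $\Phi_R(n)$ be the unique $\varepsilon>0$ with
$$\min\{n\varepsilon^2,\;R\varepsilon\}=\max\{\varepsilon,\;\gamma\sqrt n\}^{-(d-1)/2}. \tag{1}$$
Informally, the left side counts the arms of gap $\varepsilon$ that the learner has the time and the regret to test. The right side counts the places where such an arm can hide. Writing $N=(n^*/n)^{(d-1)/4}$, the solution is
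$$\Phi_R(n)=\min\Big\{\max\big\{n^{-\frac2{d+3}},\,R^{-\frac2{d+1}}\big\},\ \max\big\{\sqrt{N/n},\;N/R\big\}\Big\}. \tag{2}$$
This function is continuous and nonincreasing, with $\Phi_R(1)=1$ and $\Phi_R(n^*)=\gamma$. Eq. (1) also gives $\Phi_R(n)\ge n^{-1/2}$ on $[1,n^*]$. We set $\Phi_R(n)=1$ for $n<1$ and $\Phi_R(n)=\gamma$ for $n>n^*$.

## 4 Theoretical Analysis

We first give the attack, then the matching learner, and then turn to general model classes. All proofs are in Appendix A.

### 4.1 Damage Analysis for an Arbitrary Learner

Fix $0<\varepsilon\le\theta\le1$ and $0<\mu\le1/2$. Put $s=\varepsilon/\theta$ and $\rho=s-\varepsilon$. The true loss is
$$f_0(x)=(|x|-\rho)_+ .$$
The attacker draws a target $\tau$ uniformly from the sphere of radius $s$, so that $\Delta(\tau)=\varepsilon$. It sets
$$K_\tau=\mathrm{conv}(\rho B\cup\{\tau\}),\qquad g_\tau(x)=\max\{\mathrm{dist}(x,K_\tau),\ \mu|x-\tau|\}.$$
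After round $t^A$ it injects $c_t=f_0(x_t)-g_\tau(x_t)$. It thus pretends that the flat valley $\rho B$ has a spike reaching out to $\tau$, and that the floor slopes gently toward the tip. Both $f_0$ and $g_\tau$ belong to $\mathcal F_d$.

Let $p(\theta)=\frac12(2\theta-\theta^2)^{(d-1)/2}$. The first lemma shows that a single query says little about whether the spike exists.

**Lemma 4.1.** *For every $x\in B$, we have $|f_0(x)-g_\tau(x)|\le\max\{\varepsilon,2\mu s\}$ and*
$$\mathbb E_\tau\big(f_0(x)-g_\tau(x)\big)^2\le4\mu^2s^2+p(\theta)\min\{\varepsilon^2,\varepsilon f_0(x)\}.$$

An efficient learner that has not ruled out $g_\tau$ must follow the slope.

**Lemma 4.2.** *Suppose an $(R,\delta)$-efficient learner faces this attack with $t^A=n$. Then $\sum_{t\le T}|x_t-\tau|\le R/\mu$ with probability at least*
$$1-2\delta-\tfrac12\sqrt{4n\mu^2s^2+p(\theta)\min\{n\varepsilon^2,R\varepsilon\}} .$$

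Tuning the parameters gives the first half of our main result.

**Theorem 4.3.** *Let $1\le t^A\le(T/(64R))^2$ and $\varepsilon=\frac12\Phi_{64R}(t^A)$. There are an instance $f_0\in\mathcal F_d$ and an attack with $|c_t|\le\varepsilon$ such that, against every $(R,1/8)$-efficient learner, with probability at least $1/2$,*
$$\frac1T\sum_{t>t^A}\Delta(x_t)\ \ge\ \frac14\,\Phi_{64R}(t^A).$$

The bound holds even if the learner knows the only round at which an attack could begin.

### 4.2 Analysis for a Matching Elimination Learner

The learner maintains compact convex sets $B=S_0\supseteq S_1\supseteq\cdots$. Let $\varepsilon_k=2^{-k}$ and $k_0=\lfloor\log_2(1/\gamma)\rfloor$. For $1\le k\le k_0$, let $n_k$ be the smallest $n\ge1$ with $\Phi_R(n)=\varepsilon_k$. In epoch $k$ we abbreviate
$$S=S_{k-1},\qquad\varepsilon=\varepsilon_k,\qquad a=n_k^{-1/2},\qquad\theta=\max\{\varepsilon,\gamma/a\}.$$
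Then $\gamma\le a\le\varepsilon\le\theta\le1$, and Eq. (1) reads
$$\theta^{-(d-1)/2}=\min\{n_k\varepsilon^2,R\varepsilon\}. \tag{3}$$

Each epoch builds a polytope whose vertices have been tested and found good. Convexity then certifies the whole polytope. When $\theta>\varepsilon$, the learner cannot afford enough vertices to be sure of keeping the minimizer. It instead keeps a point that is worse by only $\mathrm{poly}(d)\gamma$.

**Step 1 (base point).** Compute $\hat x=\mathrm{Min}(S,f,a)$ and $\ell=\mathrm{Est}(\hat x,\varepsilon)$.

**Step 2 (choice of norm).** If $\theta=\varepsilon$, set $z_0=0$, $\|y\|=|y|$ and $D=\{\hat x\}$.

Otherwise, start from the matrix $V=aI$, with columns $v_1,\dots,v_d$, and repeat the following pass.

1. Let $b(x)=V^{-1}(x-\hat x)$ and $Q=\{x\in S:|b(x)|_\infty\le4\}$.
2. For each $i\le d$ and $\sigma=\pm1$, compute $x^{i,\sigma}=\mathrm{Min}(Q,\,f-\sigma ab_i,\,a)$.
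3. If $|b_i(x^{i,\sigma})|\ge2$ for some pair $(i,\sigma)$, take one such pair and replace $v_i$ by $x^{i,\sigma}-\hat x$. Otherwise stop.

After stopping, set $z_0=\hat x$, $\|y\|=|V^{-1}y|/(4\sqrt d)$ and $D=\mathrm{conv}\{\hat x,\hat x+v_1,\dots,\hat x+v_d\}$.

**Step 3 (vertices).** Let $\xi=49\theta$. If $\xi\ge1$, put $U=\emptyset$. Otherwise let $U$ be a maximal $\sqrt\xi$-separated subset of $\{u:\|u-z_0\|=3\}$, in the norm $\|\cdot\|$. For each $u\in U$, initialize $(r_-,r_+,x_u)=(0,4,\hat x)$. Repeat the following while $r_+-r_->\xi$.

1. Let $r=(r_-+r_+)/2$ and $Q=\{x\in S:\|x-u\|\le r\}$.
2. If $Q\neq\emptyset$, compute $x=\mathrm{Min}(Q,f,\varepsilon)$, and accept $x$ if $\mathrm{Est}(x,\varepsilon)\le\ell+3\varepsilon$.
3. If a point $x$ was accepted, set $(r_+,x_u)=(r,x)$. Otherwise set $r_-=r$.

**Step 4 (elimination).** Put $P=\mathrm{conv}(D\cup\{x_u:u\in U\})$ and $S_k=S\cap(P+100\varepsilon B)$.

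After epoch $k_0$, the learner plays one fixed arm of $S_{k_0}$. Whatever the feedback, $S_k$ contains $\hat x$, and every play after epoch $k$ lies in $S_k$.

Let $x_S$ be a minimizer of $f$ on $S$, and let $f_S=f(x_S)$. The next two lemmas analyze Steps 2 and 3.

**Lemma 4.4.** *Suppose $\theta>\varepsilon$. With any feedback, $V$ stays invertible and Step 2 makes at most $1+d\log_2(2/a)$ passes. If all calls are correct, then:*

1. *the average of $f$ over the plays of each call in Step 2 is at most $f_S+6a$;*
2. *$f\le f_S+6a$ on $D$;*
3. *$\|x_S-z_0\|\le1$.*

**Lemma 4.5.** *Suppose $\xi<1$. Then $|U|\le2d\,\theta^{-(d-1)/2}$. Moreover, if $\|x^*-z_0\|\le1$ and $\|x_u-u\|\le\|x^*-u\|+\xi$ for all $u\in U$, then $x^*$ is within $\|\cdot\|$-distance $2\xi$ of $\mathrm{conv}\{x_u:u\in U\}$.*

Together they control a whole epoch.

**Lemma 4.6.** *With any feedback, epoch $k$ lasts $\tilde O(n_k)$ rounds. If all calls up to the end of epoch $k$ are correct, then*
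$$\max_{S_k}f\le f_S+106\varepsilon_k,\qquad\min_{S_k}f\le f_S+5600\,d^{3/2}\gamma,\qquad\sum_{t\in\text{epoch }k}\big(f(x_t)-f_S\big)=\tilde O(R).$$

This gives the second half of our main result.

**Theorem 4.7.** *There is a factor $\Lambda=(2d\log(T/\delta))^{O(1)}$ such that the learner above is $(\Lambda R,\delta)$-efficient. Moreover, for every $f\in\mathcal F_d$, with probability at least $1-\delta$, simultaneously for all start times $t^A$ and all attacks,*
$$\Delta(x_t)\le212\,\Phi_R(t^A/\Lambda)+\Lambda R/T\qquad\text{for every }t>t^A .$$

### 4.3 Discussion on Elimination in General Model Classes

The optimality of elimination does not depend on convexity. Consider a finite arm set and a finite class $\mathcal M$ of models. A model $M$ assigns to each arm $x$ a loss in $[0,1]$ and a law $M(x)$ for the observation. The observation can be any object, such as a trajectory in episodic reinforcement learning, and the attacker may replace it entirely. We assume that distinct models differ in some observation law, and that each $M$ has a unique optimal arm $o_M$. Let $\Delta_M$ denote the gap under $M$. In this subsection the interaction continues forever.

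Write $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. For a mixture $\bar M\in\mathrm{conv}(\mathcal M)$ and a distribution $q$ on arms, let
$$\mathcal B(\bar M,q,r)=\{M\in\mathcal M:\ \mathbb E_{x\sim q}H^2(M(x),\bar M(x))\le r\}.$$
Define the nondecreasing function
$$\omega(r)=\max_{\bar M}\ \min_q\ \max_{M,M'\in\mathcal B(\bar M,q,r)}\Delta_M(o_{M'}),$$
where an empty maximum is $0$. The extrema are attained because only finitely many values occur. In the coefficient of Foster et al. (2023), the learner chooses the final decision. Here the attacker chooses it, among the optimal arms of the models that remain plausible.

**Theorem 4.8.**

*(a) Suppose a learner satisfies $\mathrm{Reg}(T)/T\to0$ with probability at least $3/4$ on every clean model. For every $t^A\ge1$, there are a model and an attack such that, with probability at least $1/2$,*
$$\liminf_T\mathrm{Reg}(T)/T\ge\omega(2^{-16}/t^A).$$

*(b) For every $\delta$, some elimination learner has the following properties on every model, with probability at least $1-\delta$. Its clean regret is bounded, and for all $t^A\ge2$ and all attacks,*
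$$\limsup_T\mathrm{Reg}(T)/T\le\omega\big(8\log(|\mathcal M|/\delta)/t^A\big).$$

## 5 Successfulness Threshold

We return to convex bandits. Once $d$ is of order $\log T$, a clean prefix much shorter than $n^*=(T/R)^2$ gives no protection.

**Corollary 5.1.** *Let $d\ge1+14\log T$ and $1\le t^A=\lambda n^*$ with $\lambda\le1$. There are an instance and an attack whose random target $\tau$ is a worst arm, of gap at least $1/4$, such that every $(R,\delta)$-efficient learner satisfies*
$$\frac1T\sum_{t\le T}|x_t-\tau|\le4\lambda^{1/4}$$
*with probability at least $1-2\delta-\lambda^{1/4}-T^{-1/2}$. The same holds if each observation also contains an arbitrary subgradient with $\mathcal N(0,I)$ noise, which the attacker may corrupt as well.*

So as $\lambda,\delta\to0$, the learner spends $T-o(T)$ rounds within $o(1)$ of a worst arm, with probability tending to one. Beyond the threshold, the attacker can be made powerless.

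**Corollary 5.2.** *If $t^A\ge\Lambda n^*$, no attack changes any play of the learner of Theorem 4.7.*

In fixed dimension the transition is gradual, and we obtain its exact exponent.

**Corollary 5.3.** *Fix $d$, $\beta\in[1/2,1)$ and $\alpha>0$ with $\kappa:=2-2\beta-\alpha>0$. Let $t^A=\lceil T^\alpha\rceil$ and $\delta=1/8$. The smallest damage that a $(\Lambda T^\beta,1/8)$-efficient learner can guarantee with probability $7/8$ is $T^{-e+o(1)}$, where*
$$e=\max\Big\{\min\Big\{\frac{2\alpha}{d+3},\frac{2\beta}{d+1}\Big\},\ \min\Big\{\frac\alpha2-\frac{(d-1)\kappa}8,\ \beta-\frac{(d-1)\kappa}4\Big\}\Big\}.$$

A learner with an alarm achieves the exponent $\alpha/2$. We have $e=\alpha/2$ for $d=1$, and $e<\alpha/2$ for every $d\ge2$.

## 6 Conclusions

A clean prefix protects a learner only as far as it lets the learner certify the arms that it may later need. For convex losses this is exponentially harder than learning, and $\Phi_R$ gives the resulting trade-off.

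Our results concern attackers without a budget. The attack of Theorem 4.3 costs at most twice the regret that it forces. The optimal trade-off against attackers with much smaller budgets remains open, as do the exact polynomial factors in $d$.

## A Omitted Proofs

### A.1 The Attack

**Proof of Lemma 4.1.** Let $\chi(x)=\mathbb I\{\langle x,\tau\rangle>\rho|x|\}$. We claim that
$$-2\mu s\ \le\ f_0(x)-g_\tau(x)\ \le\ \chi(x)\min\{\varepsilon,f_0(x)\}. \tag{4}$$

Since $\rho B\subseteq K_\tau$, we have $\mathrm{dist}(x,K_\tau)\le f_0(x)$. Also
$$\mu|x-\tau|\le\mu(f_0(x)+\rho+s)\le f_0(x)+2\mu s .$$
These two bounds give the left inequality.

Since $K_\tau\subseteq sB$, we have $g_\tau(x)\ge(|x|-s)_+=(f_0(x)-\varepsilon)_+$. This gives the right inequality when $\chi(x)=1$. If $\chi(x)=0$ and $x\ne0$, then $K_\tau$ lies in the half-space $\{y:\langle y,x\rangle\le\rho|x|\}$, so $\mathrm{dist}(x,K_\tau)\ge f_0(x)$. The case $x=0$ is immediate. This proves (4).

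It remains to show that $\mathbb E_\tau\chi(x)\le p(\theta)$. For $x\neq0$, this expectation equals $\mathbb P(u_1>1-\theta)$ for a uniform unit vector $u$. For $d=1$ it is $1/2$. For $d\ge2$ it is $J(b)/(2J(1))$, where
$$b=\sqrt{2\theta-\theta^2},\qquad J(b)=\int_0^bv^{d-2}(1-v^2)^{-1/2}\,dv .$$
The substitution $v=bw$ gives $J(b)\le b^{d-1}J(1)$. Both claims of the lemma now follow from (4). ∎

**Proof of Lemma 4.2.** Fix $\tau$ and consider three laws for the sequence of arms and observations.

- $\mathbb Q_\tau$ is the attacked run. The observation mean is $f_0(x_t)$ for $t\le n$, and $g_\tau(x_t)$ afterward.
- $\mathbb P_\tau$ is the clean run on $g_\tau$.
- $\mathbb P'_\tau$ has mean $f_0(x_t)$ in the rounds $t\le n$ with $\sum_{j\le t}f_0(x_j)>R$. It has mean $g_\tau(x_t)$ in all other rounds.

By the chain rule,
$$\mathrm{KL}(\mathbb Q_\tau\|\mathbb P'_\tau)=\tfrac12\,\mathbb E_{\mathbb Q_\tau}\sum_{t\le n}\mathbb I\Big\{\sum_{j\le t}f_0(x_j)\le R\Big\}\big(f_0(x_t)-g_\tau(x_t)\big)^2 .$$
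Under $\mathbb Q_\tau$, the first $n$ rounds are a clean run on $f_0$, so their law does not depend on $\tau$. At most $n$ rounds are counted in the sum, and their values $f_0(x_t)$ add up to at most $R$. Lemma 4.1 therefore gives
$$\mathbb E_\tau\mathrm{KL}(\mathbb Q_\tau\|\mathbb P'_\tau)\le\tfrac12\big(4n\mu^2s^2+p(\theta)\min\{n\varepsilon^2,R\varepsilon\}\big).$$

Let $G=\{\sum_{t\le n}f_0(x_t)\le R\}$ and $A_\tau=\{\sum_{t\le T}g_\tau(x_t)>R\}$. Both functions have minimum zero. Efficiency on $f_0$ gives $\mathbb Q_\tau(G^c)\le\delta$. The laws $\mathbb P'_\tau$ and $\mathbb P_\tau$ agree on subsets of $G$, so efficiency on $g_\tau$ gives $\mathbb P'_\tau(A_\tau\cap G)\le\delta$. By Pinsker's inequality,
$$\mathbb Q_\tau(A_\tau)\le2\delta+\sqrt{\mathrm{KL}(\mathbb Q_\tau\|\mathbb P'_\tau)/2}.$$
Average over $\tau$ and apply Jensen's inequality. Outside $A_\tau$ we have $\mu\sum_t|x_t-\tau|\le\sum_tg_\tau(x_t)\le R$. ∎

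**Proof of Theorem 4.3.** Write $n=t^A$, and choose
$$\theta=\max\{\varepsilon,32\gamma\sqrt n\}\le\tfrac12,\qquad\mu=4\gamma/\varepsilon .$$
Since $2\varepsilon=\Phi_{64R}(n)\ge64\gamma$, we have $\mu\le1/8$. Also $2\mu s=8\gamma/\theta\le1/(4\sqrt n)$. Hence $4n\mu^2s^2\le1/16$. Since $2\varepsilon\ge n^{-1/2}$, Lemma 4.1 gives $|c_t|\le\varepsilon$.

By Eq. (1), with $64R$ in place of $R$,
$$p(\theta)\min\{n\varepsilon^2,R\varepsilon\}\le\tfrac12\max\{2\varepsilon,64\gamma\sqrt n\}^{\frac{d-1}2}\cdot\tfrac14\min\{n(2\varepsilon)^2,\,64R\cdot2\varepsilon\}=\tfrac18 .$$
By Lemma 4.2, with probability at least $\frac34-\frac12\sqrt{3/16}\ge\frac12$, we have $\sum_t|x_t-\tau|\le\varepsilon T/4$.

Finally, $\Delta(x)\ge\varepsilon-|x-\tau|$ and $n\le T/4$. On this event,
$$\sum_{t>n}\Delta(x_t)\ge\varepsilon(T-n)-\varepsilon T/4\ge\varepsilon T/2 . \qquad ∎$$

### A.2 The Learner

**Proof of Lemma 4.4.** By Cramer's rule, each replacement multiplies $|\det V|$ by $|b_i(x^{i,\sigma})|\ge2$. The determinant starts at $a^d$. All columns have length at most $2$, so $|\det V|\le2^d$. This proves invertibility and bounds the number of passes.

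Now assume that all calls are correct, so that $f(\hat x)\le f_S+a$. We have $\hat x\in Q$ and $b(\hat x)=0$. In each call, the average of $f-\sigma ab_i$ is therefore at most $f_S+2a$. Since $|b_i|\le4$ on $Q$, claim 1 follows.

By convexity, every output satisfies $f(x^{i,\sigma})\le f_S+6a$. The initial vertices satisfy $f(\hat x+ae_i)\le f_S+2a$. Convexity then gives claim 2.

For claim 3, suppose that $x_S\notin Q$ in some pass. The segment from $\hat x$ to $x_S$ then contains a point $y\in Q$ with $\sigma b_i(y)=4$ for some pair $(i,\sigma)$. By convexity, $f(y)\le f_S+a$. The output $x=x^{i,\sigma}\in S$ satisfies
$$f_S-\sigma ab_i(x)\le f(x)-\sigma ab_i(x)\le f(y)-4a+a\le f_S-2a .$$
Hence $\sigma b_i(x)\ge2$, and this pass is not the last. At termination we therefore have $|b(x_S)|_\infty\le4$, which gives $\|x_S-z_0\|\le1$. ∎

**Proof of Lemma 4.5.** The norm $\|\cdot\|$ comes from an inner product, which we use throughout this proof.

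The open balls of radius $\sqrt\xi/2$ around the points of $U$ are disjoint. They lie in the shell with radii $3\pm\sqrt\xi/2$. Comparing volumes,
$$|U|\le(6/\sqrt\xi+1)^d-(6/\sqrt\xi-1)^d\le2d(7/\sqrt\xi)^{d-1}=2d\,\theta^{-(d-1)/2}.$$

Let $y$ be the projection of $x^*$ onto $\mathrm{conv}\{x_u\}$. Assume $h=\|x^*-y\|>0$, and put $v=(x^*-y)/h$. The ray from $x^*$ in direction $v$ meets the sphere of radius $3$ around $z_0$ at a point $w$, with $\|w-x^*\|\ge2$. By maximality of $U$, some $u\in U$ has $\|u-w\|\le\sqrt\xi$.

Let $m=\langle u-x^*,v\rangle$, so that $m\ge1$. The component of $u-x^*$ orthogonal to $v$ has norm at most $\sqrt\xi$. Hence
$$\|u-x^*\|\le\sqrt{m^2+\xi}\le m+\xi/2 .$$
On the other hand, $\langle x_u-y,v\rangle\le0$ by the projection property. Hence
$$\|u-x_u\|\ge\langle u-x_u,v\rangle\ge\langle u-y,v\rangle=m+h .$$
The hypothesis on $x_u$ now gives $h\le3\xi/2$. ∎

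**Proof of Lemma 4.6.**

*Length.* Steps 1 and 2 take $\tilde O(a^{-2})=\tilde O(n_k)$ rounds. Each bisection has $O(\log T)$ iterations. By Lemma 4.5 and Eq. (3), the number of rounds in Step 3 is
$$\tilde O(|U|\varepsilon^{-2})=\tilde O(\min\{n_k,R/\varepsilon\}). \tag{5}$$

*Maximum on $S_k$.* Correctness gives $f_S-\varepsilon\le\ell\le f_S+2\varepsilon$. Every accepted point therefore has $f(x)\le\ell+4\varepsilon\le f_S+6\varepsilon$. The same bound holds at $\hat x$ and, by Lemma 4.4, on $D$. By convexity it holds on $P$. The Lipschitz property gives $f\le f_S+106\varepsilon$ on $S_k$.

*Minimum on $S_k$.* In both cases of Step 2, we have $\|x_S-z_0\|\le1$ and $\|\hat x-z_0\|\le1$.

Consider a bisection step with $r\ge\|x_S-u\|$. Then $x_S\in Q$, so the estimate is at most $f_S+2\varepsilon\le\ell+3\varepsilon$, and the point is accepted. The bisection thus maintains
$$r_-\le\|x_S-u\|,\qquad\|x_u-u\|\le r_+ .$$
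At its end, $\|x_u-u\|\le\|x_S-u\|+\xi$. By Lemma 4.5, some $y\in P$ satisfies
$$\|x_S-y\|\le2\xi=98\theta .$$
If $\xi\ge1$, the same inequality holds with $y=\hat x$.

If $\theta=\varepsilon$, this shows that $x_S\in S_k$, and we are done. Otherwise $\theta=\gamma/a$. Put $\zeta=800d^{3/2}\theta$, so that $\zeta a=800d^{3/2}\gamma$. If $\zeta\ge1$, the point $\hat x\in S_k$ satisfies $f(\hat x)\le f_S+\zeta a$, which suffices.

Suppose now that $\zeta<1$. Write $x_S=y+Vw$, where $|w|\le392\sqrt d\,\theta\le\zeta/(2d)$. Let $z=\hat x+\frac1{2d}\sum_iv_i$. The simplex $D$ contains $z+Vw'$ whenever $|w'|\le1/(2d)$, because the coefficients $\frac1{2d}+w'_i$ are nonnegative and sum to at most $1$. Therefore
$$(1-\zeta)x_S+\zeta z=(1-\zeta)y+\zeta\Big(z+\tfrac{1-\zeta}{\zeta}Vw\Big)\in P .$$
Every vertex of $D$ is within Euclidean distance $a$ of the convex set $S$. Hence some $z'\in S$ has $|z-z'|\le a$, and Lemma 4.4 gives $f(z')\le f_S+7a$.

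The point $(1-\zeta)x_S+\zeta z'$ lies in $S$ and is within Euclidean distance $a\le\varepsilon$ of $P$. It therefore lies in $S_k$. By convexity, its loss is at most $f_S+7\zeta a=f_S+5600d^{3/2}\gamma$.

*Excess loss.* In each call of Steps 1 and 2, the average of $f-f_S$ is at most $6a$. These steps contribute $\tilde O(1/a)$, and $1/a\le T/R\le R$.

Each round of Step 3 contributes at most $\max_Sf-f_S\le212\varepsilon$. For $k=1$ this inequality is trivial. For $k>1$ it follows from the bound on the maximum in epoch $k-1$, since $S_{k-1}\subseteq S_{k-2}$. By (5), Step 3 contributes $\tilde O(R)$. ∎

**Proof of Theorem 4.7.** Consider the clean run, continued beyond round $T$ if needed so that all epochs finish. Since $|U|\le2dT$, it makes at most $(dT)^{O(1)}$ calls. By the choice of $\delta'$, all of them are correct with probability at least $1-\delta$. This event depends only on the noise sequence and the learner's random seed. We work on it.

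Let $\Gamma=5600k_0d^{3/2}\gamma=\tilde O(\gamma)$. For $0\le k\le k_0$, Lemma 4.6 gives
$$\min_{S_k}\Delta\le\Gamma,\qquad\max_{S_k}\Delta\le106\varepsilon_k+\Gamma. \tag{6}$$
Since $\varepsilon_{k_0}<2\gamma$, the clean regret in the first $T$ rounds is at most
$$k_0\,\tilde O(R)+T\Gamma+212\gamma T=\tilde O(R).$$
The numbers $n_k$ increase, so epoch $k$ ends by round $\tilde O(n_k)$, with any feedback. Choose $\Lambda$ to dominate all the hidden factors. This proves efficiency.

Now fix any $t^A$ and any attack, and use the same noise and seed. Let $k\le k_0$ be the largest index with $\Lambda n_k\le t^A$, or $k=0$ if there is none. The attacked run agrees with the clean run through epoch $k$, so it produces the same set $S_k$. All its plays after round $t^A$ lie in $S_k$.

If $k<k_0$, then $t^A/\Lambda<n_{k+1}$, so $\Phi_R(t^A/\Lambda)>\varepsilon_k/2$. If $k=k_0$, the same inequality follows from $\Phi_R\ge\gamma$. Substituting into (6) completes the proof. ∎

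### A.3 General Model Classes

**Proof of Theorem 4.8(a).** Let $n=t^A$ and $r=2^{-16}/n$. We may assume $\omega(r)>0$. Take $\bar M$ attaining $\omega(r)$. Run the learner for $n$ rounds with observations drawn from $\bar M(x_t)$, and let $q$ be the average law of its arms. There are $M,M'\in\mathcal B(\bar M,q,r)$ with $\Delta_M(o_{M'})\ge\omega(r)$.

We claim that the $n$-round laws under $M$ and $\bar M$ are within $1/8$ in total variation. All expectations below are under $\bar M$. Let $Z_t$ be the square root of the likelihood ratio of $M$ to $\bar M$ after $t$ rounds. Let $h_t=H^2(M(x_t),\bar M(x_t))$. Given the past and $x_t$, the mean of $Z_t$ is $Z_{t-1}(1-h_t)$. Also, $Z_t^2$ is a supermartingale.

Let $\nu$ be the first $t\le n$ with $Z_t>2$, or $n$ if there is none. Then $\mathbb EZ_\nu^2\le1$ and
$$\mathbb EZ_\nu=1-\mathbb E\sum_{t\le\nu}Z_{t-1}h_t\ge1-2nr .$$
Hence $\mathbb E(Z_\nu-1)^2\le4nr=2^{-14}$. With probability at least $15/16$, we thus have $|Z_\nu-1|\le1/32$. This forces $\nu=n$ and $Z_n^2\ge15/16$. The total variation distance equals $\mathbb E(1-Z_n^2)_+$, so it is at most $1/8$.

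The same holds for $M'$. The $n$-round laws under $M$ and $M'$ are therefore within $1/4$. Let the true model be $M$, and let the attacker supply observations drawn from $M'(x_t)$. The law of the whole run is then within $1/4$ of the clean law under $M'$. With probability at least $1/2$, the learner plays $o_{M'}$ in $T-o(T)$ of the first $T$ rounds. Each such play costs at least $\omega(r)$. ∎

**Proof of Theorem 4.8(b).** Let $L=\log(|\mathcal M|/\delta)$ and $\mathcal V_0=\mathcal M$. Epoch $k\ge1$ has $2^k$ rounds and radius $r_k=2L/2^k$.

In round $t$ of epoch $k$, let $\hat M_t$ be the posterior mixture under the uniform prior. If corrupted data leave the posterior undefined, use the prior. Draw $x_t$ from a distribution $q_t$ that attains the minimum in the definition of $\omega(r_k)$ for the center $\hat M_t$. Write $\mathcal B_t=\mathcal B(\hat M_t,q_t,r_k)$.

Let $\mathcal V_k$ consist of the models in $\mathcal V_{k-1}$ that lie in $\mathcal B_t$ for more than half of the rounds of epoch $k$. If there are none, put $\mathcal V_k=\mathcal V_{k-1}$. After the first epoch with $\omega(r_k)=0$, pick any $M'\in\mathcal V_k$ and play $o_{M'}$ forever.

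Such an epoch exists. For uniform $q$, the quantity $(\mathbb E_qH^2)^{1/2}$ obeys the triangle inequality and separates the models. Every sufficiently small ball therefore contains at most one model.

Consider the clean run on a model $M$, and let $e_t=\mathbb E_{x\sim q_t}H^2(M(x),\hat M_t(x))$. Let $W_t$ be the likelihood ratio of the predictions $\hat M_1,\dots,\hat M_t$ to $M$. The product of the posterior predictions is the prior mixture of the likelihoods, so $W_t\ge1/|\mathcal M|$.

Since $1-e_t\le\exp(-e_t)$, the process $\sqrt{W_t}\exp(\sum_{j\le t}e_j)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$, we have $\sum_{j\le t}e_j<L$ for all $t$.

On this event, fewer than $L/r_k=2^{k-1}$ rounds of epoch $k$ have $M\notin\mathcal B_t$. Hence $M\in\mathcal V_k$ for all $k$. Two strict majorities intersect, so every $M'\in\mathcal V_k$ shares a ball $\mathcal B_t$ of epoch $k$ with $M$. Therefore
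$$\Delta_M(o_{M'})\le\omega(r_k)\qquad\text{for all }M'\in\mathcal V_k .$$
In particular, the clean run commits to the optimal arm. So does an attacked run in which all epochs end by round $t^A$.

Otherwise, let $k\ge1$ be the last epoch completed by round $t^A$. Then $t^A<2^{k+2}$, so $r_k\le8L/t^A$. Whatever the attacker does, the final model lies in $\mathcal V_k$. The bound follows. ∎

### A.4 The Threshold

**Proof of Corollary 5.1.** Let $n=t^A$, $\varepsilon=\theta=1/2$ and $\mu=\lambda^{1/4}/(2\sqrt n)$. Then $s=1$, so $\tau$ is a worst arm of $f_0$. Moreover,
$$p(1/2)\le(3/4)^{7\log T}\le T^{-2},\qquad4n\mu^2=\sqrt\lambda,\qquad R/\mu=2\lambda^{1/4}T .$$
Lemma 4.2 gives the claim for bandit feedback.

For subgradient feedback, use the true loss $f=f_0/2$. Let the attacker simulate
$$g=\tfrac12\big(\mathrm{dist}(\cdot,K_\tau)+\mu|\cdot-\tau|\big)\in\mathcal F_d .$$
For each distance function, choose the gradient outside the set and $0$ on it.

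If $\chi(x)=0$, the projections of $x$ onto $K_\tau$ and onto $\rho B$ coincide. Hence the values of $f$ and $g$ differ by at most $\chi(x)+\mu$, and so do their subgradients. Each clean round thus contributes at most $2(\chi(x_t)+\mu^2)$ to the KL divergence of the attacked run from the clean run on $g$.

By Pinsker's and Jensen's inequalities, the total variation distance between these runs, averaged over $\tau$, is at most
$$\sqrt{n\,(p(1/2)+\mu^2)}\le T^{-1/2}+\lambda^{1/4}.$$
In the clean run on $g$, efficiency gives $\sum_t|x_t-\tau|\le2R/\mu=4\lambda^{1/4}T$ with probability at least $1-\delta$. The claim follows. ∎

**Proof of Corollary 5.2.** Since $n_k\le n^*$ for every $k$, all epochs end by round $\Lambda n^*$. The learner ignores all later feedback. ∎

**Proof of Corollary 5.3.** Fix $d$. By Eq. (2), $\Phi_R(n)=T^{-e+o(1)}$ whenever $R=T^{\beta+o(1)}$ and $n=T^{\alpha+o(1)}$.

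For the lower bound, apply Theorem 4.3 with $R=\Lambda T^\beta$. Its hypothesis holds for large $T$ because $\kappa>0$. For the upper bound, apply Theorem 4.7 with $R=T^\beta$, and use $R/T\le\Phi_R$ to absorb the second term. ∎
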